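# Theory of spike count learning in the discrete Tempotron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many input patterns a threshold neuron can answer with exactly prescribed numbers of output spikes. We consider the discrete Tempotron with $N\gg1$ synapses, $K$ time bins of independent Gaussian input, and target counts $m+O(\sqrt m)$, where $1\ll m\ll K$. We prove that its capacity is asymptotically $2+\ln\ln(K/m)/\ln m$ patterns per synapse. For suitable $m$ the counts store $\log_2K$ bits per synapse to leading order, which no fixed readout of the output spikes can exceed. For fixed large $m$ and $K/m$, and targets of mean square spread at most $m$, we also give an $O(N^2)$ learning algorithm for every load below 2. It fits all but an arbitrarily small fraction of the counts, with an error independent of $m$ and $K$.

---

The simplest measure of the computational power of a neuron is the number of random associations it can store. For the Perceptron this is two per synapse [1,2]. The Tempotron of Gütig and Sompolinsky [3] receives inputs that extend in time, and classifies them by firing or staying silent. Using extreme value and replica arguments, Rubin, Monasson and Sompolinsky [4] predicted a capacity of $\ln\ln K/(2\ln2)$ for stimuli that last $K$ integration times. They attributed the gain over the Perceptron to the neuron's freedom to choose when it fires. They also found that the number of output spikes, which their task leaves free, remains Poisson distributed after learning. Can this number be dictated as well?

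We work with the discrete Tempotron [3,4] and Gaussian inputs. Pattern $\mu=1,\dots,P$ consists of $K$ vectors $x^\mu_\ell\in\mathbb R^N$, one per time bin, all independent and standard Gaussian. For a unit weight vector $\omega$ and a threshold $U_{\rm th}$, the potentials and the spike count are

$$U^\mu_\ell=\omega\cdot x^\mu_\ell,\qquad n^\mu=\#\{\ell:\ U^\mu_\ell>U_{\rm th}\}.\tag{1}$$

The task is to obtain $n^\mu=y^\mu$ for every $\mu$. The targets $y^\mu$ are arbitrary integers, chosen independently of the inputs, on the scale of the Poisson fluctuations around a mean count $m$:

$$|y^\mu-m|\le B\sqrt m,\qquad B\text{ fixed}.\tag{2}$$

Learning rules for prescribed counts are known [5], and their capacity has been measured numerically [6]. The capacity theories we know of concern binary decisions [4,7] or prescribed spike times [8].

In this Letter we determine the capacity for prescribed counts. In patterns per synapse, it is

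$$\alpha_c=2+\frac{\ln\ln(K/m)}{\ln m}.\tag{3}$$

Let $\varphi$ be the standard Gaussian density and $H(z)=\int_z^\infty\varphi$. Put $f=m/K$ and define $\theta$ by $H(\theta)=f$.

**Theorem 1.** *Assume (2), and let $N$, $m$ and $K/m$ tend to infinity at arbitrary relative rates. There is a constant $C_B$ such that the following hold with probability tending to one.*

*(a) If $P\le(1-C_B/\ln m)\,\alpha_c\,(N-3)$, then some $\omega$, with $U_{\rm th}=\theta$, produces all $P$ counts exactly.*

*(b) If $P\ge(1+C_B/\ln m)\,\alpha_cN$, then no weights and threshold do so.*

*(c) Fix $0<\varepsilon\le1$ and let $\Delta=m^{o(1)}$. If $P\ge(1+\varepsilon)\alpha_cN$, then every choice of weights and threshold misses at least $\varepsilon P/3$ targets by more than $\Delta$.*

Equation (3) has two notable consequences. First, the neuron satisfies at least twice as many equations as it has parameters, asymptotically, however large the counts are. A unit whose outputs depend smoothly on $N$ parameters reaches only a null set of real target vectors once $P>N$. Montanari and Subag [9] simulated sums like (1) with a smooth nonlinearity, and analyzed their Gaussian analogs. Their existence results accordingly stop at one equation per unknown.

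Second, targets drawn uniformly from the window (2), with $B=1$, carry $\frac12\log_2m+O(1)$ bits each. At capacity the neuron therefore stores

$$(1+o(1))\left[\log_2m+\frac{\ln\ln(K/m)}{2\ln2}\right]\tag{4}$$

bits per synapse. The second term has the form predicted in [4], but the first can be exponentially larger. For $m=K/\ln K$ the total is $(1+o(1))\log_2K$.

No other output code does better at leading order. Suppose that independent uniform labels with $L\ge2$ values are to be decoded by a fixed function of the output spike train. On $P=\alpha N$ patterns the neuron can produce at most $2(e\alpha K)^N$ lists of spike trains [1], so storage succeeds with probability at most $2(e\alpha K)^NL^{-P}$. The information per synapse, $I=\alpha\log_2L\ge\alpha$, must then obey $I\le\log_2(eIK)+o(1)$. Hence $I\le(1+o(1))\log_2K$.

The first term of (3) can also be reached by an algorithm, if errors of a bounded number of spikes are allowed.

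**Theorem 2.** *For every $0<\alpha<2$ and $\varepsilon>0$ there is $\Delta=\Delta(\alpha,\varepsilon)$ with the following property. Fix $m$ and $K$ with $m\ge\Delta$ and $K/m\ge\Delta$. Let $P=\lfloor\alpha N\rfloor$, and let the targets $y^\mu\in\{0,\dots,K\}$ satisfy $P^{-1}\sum_\mu(y^\mu-m)^2\le m$. A randomized algorithm using $O(N^2)$ arithmetic operations returns weights for which, at $U_{\rm th}=\theta$,*

$$|n^\mu-y^\mu|\le\Delta\quad\text{for all but }\varepsilon P\text{ patterns},$$

*with probability tending to one as $N\to\infty$. The constant in $O(N^2)$ depends on $m,K,\alpha,\varepsilon$.*

An untrained neuron has errors of order $\sqrt m$. When $\ln m\gg\ln\ln K$ we have $\alpha_c\to2$, and Theorem 1(c) shows that the load in Theorem 2 cannot be improved by any method.

The origin of (3) is easy to describe heuristically. Two weight vectors at a small angle $h$ disagree on about $m\theta h$ bins, where $\theta^2\simeq2\ln(K/m)$. Spikes are gained and lost at random, so the counts differ by about $\sqrt{m\theta h}$. As a function of the weights, the count is thus as rough as Lévy's Brownian motion, whose image from $\mathbb R^N$ in $\mathbb R^P$ has positive volume for $P<2N$ [10]. The roughness is cut off at $h\sim1/(m\theta)$. This leaves about $(m\theta)^N$ distinguishable neurons, each of which solves the task with probability about $m^{-P/2}$. Setting the product to one gives (3).

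We now prove Theorem 1. The constants $c,C>0$ depend only on $B$, and $\asymp$ means equality up to such constants. We use the standard bounds

$$z\le\frac{\varphi(z)}{H(z)}\le z+1,\qquad \frac{H(z')}{H(z)}\le e^{-(z'^2-z^2)/2}\qquad(0\le z\le z').\tag{5}$$

They give $\varphi(\theta)\sim f\theta$ and $\theta^2\sim2\ln(K/m)$. Consequently

$$m^{\alpha_c/2}\le m\theta\le2m^{\alpha_c/2},\qquad \alpha_c=o(\ln\theta).\tag{6}$$

We also use that a binomial law of variance $v$ has no atom larger than $C(1+v)^{-1/2}$.

As in [4], the starting point is the probability that two neurons with overlap $q$ agree. Let $U,U'\in\mathbb R^K$ be their potentials on one pattern, and let $n_\vartheta(U)$ be the count at threshold $\vartheta$. For a target $y$ obeying (2), define

$$p_\vartheta=\Pr[n_\vartheta(U)=y],\qquad \Psi_\vartheta(q)=p_\vartheta^{-2}\Pr[n_\vartheta(U)=n_\vartheta(U')=y].$$

We only need thresholds with $|\vartheta-\theta|\le2\lambda_0$, where $\lambda_0=(B+1)\theta\sqrt m/K$. For these, $KH(\vartheta)=m+O(\theta^2f\sqrt m)$, and $\theta^2f\to0$. The derivative of $\ln p_\vartheta$ with respect to $KH(\vartheta)$ is $O(m^{-1/2})$. Together with Stirling's formula, this gives

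$$p_\vartheta\asymp m^{-1/2},\qquad p_\vartheta/p_\theta=1+O(\theta^2f).\tag{7}$$

Take $0\le q\le1$ and $h=\sqrt{1-q^2}$. Write $U'_1=qU_1+h\xi$, with $\xi$ an independent standard Gaussian. A spike of the first neuron is absent from the second whenever $U_1\le\vartheta+h$ and $\xi\le-1$. By (5),

$$\delta:=\Pr[U_1'\le\vartheta\mid U_1>\vartheta]\ge H(1)(1-e^{-\vartheta h})\ge c\min(1,\theta h).$$

Condition on the set of $y$ bins in which the first neuron fires. In each other bin the second neuron fires independently, with probability $\delta H(\vartheta)/(1-H(\vartheta))$. Its count therefore has an independent binomial summand of variance at least $cm\delta$. Hence

$$\Psi_\vartheta(q)\le C\sqrt{\frac m{1+m\delta}}\le C\min\Big\{m,\ \max\Big(1,\frac1{\theta h}\Big)\Big\}^{1/2}.\tag{8}$$

A sharper bound holds away from $q=1$. Let $\rho=1-\delta/(1-H(\vartheta))$ be the correlation coefficient of the two firing indicators in one bin. Expanding the indicator of $\{n_\vartheta=y\}$ in products of standardized firing indicators shows that $\Psi_\vartheta$ is a polynomial in $\rho$ with nonnegative coefficients and constant term 1. At $\rho=\frac12$ we have $\delta\ge\frac14$, so its value there is at most $C$. By convexity, $\Psi_\vartheta\le1+C\rho$ for $0\le\rho\le\frac12$. Moreover, if both neurons fire then $U_1+U'_1>2\vartheta$, so (5) gives

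$$\rho\le1-\delta\le\frac{H\big(\vartheta\sqrt{2/(1+q)}\big)}{H(\vartheta)}\le e^{-\vartheta^2(1-q)/4}.\tag{9}$$

At $q_*=1-1/\theta$ we obtain $\Psi_\vartheta(q_*)\le1+Ce^{-\theta/5}$.

The second moment of the solution volume is still too large, because $\Psi_\theta$ has a term linear in $q$. We remove this term by weighting the solutions, as Achlioptas and Peres did for random satisfiability [11]. Set

$$g(U)=\frac{\mathbf 1[n_\theta(U)=y]}{p_{\theta-\lambda}}\exp\Big(\lambda\sum_\ell U_\ell-\frac{K\lambda^2}2\Big).$$

A shift of the Gaussian mean gives $\mathbb Eg=1$ and, with $\vartheta=\theta-\lambda$,

$$\mathbb E[g(U)U_\ell]=\lambda+\frac{\varphi(\vartheta)}{H(\vartheta)(1-H(\vartheta))}\Big(\frac yK-H(\vartheta)\Big).$$

For $|\lambda|\le\lambda_0$ the last term has modulus at most $(B+o(1))\theta\sqrt m/K<\lambda_0$. The right side thus vanishes at some $\lambda$ in this range, which we now fix.

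By the Hermite expansion of $g$, the function $\tilde\Psi(q)=\mathbb E[g(U)g(U')]$ has the form $1+\sum_{i\ge2}\gamma_iq^i$ with $\gamma_i\ge0$. Another shift of the mean gives

$$\tilde\Psi(q)=e^{K\lambda^2q}\Big(\frac{p_{\theta-\lambda(1+q)}}{p_{\theta-\lambda}}\Big)^2\,\Psi_{\theta-\lambda(1+q)}(q).$$

The prefactor is $1+O(\theta^2f)$ by (7), and $\theta^2f\le e^{-\theta/5}$ for large $\theta$. Since the $\gamma_i$ are nonnegative, $\tilde\Psi$ obeys the last bound in (8) for all $|q|\le1$, and

$$\tilde\Psi(q)\le1+Ce^{-\theta/5}q^2\qquad(|q|\le q_*).\tag{10}$$

Let $g_\mu$ be the weight built for $y^\mu$. Let $Z$ be the average of $\prod_\mu g_\mu(U^\mu)$ over the unit sphere of weights. Then $\mathbb EZ=1$, and $Z>0$ implies that a solution exists. The second moment $\mathbb EZ^2$ is the average of $\prod_\mu\tilde\Psi_\mu(q)$ over the overlap of two independent uniform unit vectors.

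The even moments of $\sqrt N q$ are at most those of a standard Gaussian. By (10) and (6), the range $|q|\le q_*$ contributes at most

$$\big(1-2C\alpha_ce^{-\theta/5}\big)^{-1/2}=1+o(1).$$

In the remaining range $h\le\sqrt{2/\theta}$, and the density of $q$ is at most $\sqrt N\,h^{N-3}$. With $\alpha'=P/(N-3)$, the integrand is at most $\sqrt N\,F(h)^{N-3}$, where

$$F(h)=h\,C^{\alpha'}\min\Big\{m,\ \max\Big(1,\frac1{\theta h}\Big)\Big\}^{\alpha'/2}.$$

This function increases below $1/(m\theta)$ and above $1/\theta$, and is a power of $h$ in between. Its maximum is therefore at $h=1/(m\theta)$ or at $h=\sqrt{2/\theta}$. Under the hypothesis of (a), eq. (6) bounds these two values by $(Ce^{-C_B/2})^{\alpha_c}$ and $C^{\alpha_c}\sqrt{2/\theta}=o(1)$. For large $C_B$ both are below $\frac12$, so this range contributes $o(1)$. Thus $\Pr[Z>0]\ge1/\mathbb EZ^2\to1$, which proves (a).

For the converse we show that, for $P\ge N$ and $0\le\Delta\le\sqrt m$,

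$$\Pr\big[\exists\,\omega,U_{\rm th}:\ |n^\mu-y^\mu|\le\Delta\ \ \forall\mu\big]\le[C(1+\Delta)]^P\,m^{-(P-\alpha_cN)/2}.\tag{11}$$

Given such a neuron, consider the affine functions that are nonnegative on its firing inputs and nonpositive on its silent inputs. They form a nonzero pointed polyhedral cone. An extreme ray of this cone almost surely vanishes on exactly $N$ input vectors, say $k_\mu$ of them from pattern $\mu$. One side of the hyperplane through these vectors then contains, for each $\mu$, between $y^\mu-\Delta-k_\mu$ and $y^\mu+\Delta$ of the other vectors of that pattern. There are $2\binom{PK}N\le2e^PK^N$ choices of the $N$ vectors and the side.

Fix one choice. As in the theory of Gaussian polytopes [12], the normal to the hyperplane depends only on the differences of the $N$ vectors, which are independent of their centroid. The signed distance $\vartheta$ of the hyperplane from the origin is therefore centered Gaussian with variance $1/N$. By (5),

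$$\Pr[H(\vartheta)\le p]\le(C\theta p)^N\qquad(p\ge f).\tag{12}$$

Given the hyperplane, the $P$ counts are independent binomials with $K-k_\mu$ trials and success probability $H(\vartheta)$.

A binomial with at least $4m$ trials gives mass at most $C/\sqrt m$ to each integer in $[m/2,2m]$, whatever its success probability. Count $\mu$ thus lies in its window with probability at most $C(1+\Delta)(1+k_\mu)/\sqrt m$, a bound that is trivial when $k_\mu>\sqrt m$. Since $\prod_\mu(1+k_\mu)\le2^N$, the event $H(\vartheta)\le16f$ contributes at most

$$(C\theta f)^N\big[C(1+\Delta)/\sqrt m\big]^P.$$

Suppose instead that $2^if<H(\vartheta)\le2^{i+1}f$ with $i\ge4$. The total count then has mean at least $2^{i-1}mP$, yet must not exceed $2mP$. By Chernoff's bound this has probability at most $\exp(-2^{i-4}mP)$. By (12), these ranges together contribute at most $(C\theta f)^Nm^{-P/2}$. Multiplying by $2e^PK^N$ and using (6) proves (11).

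Part (b) is (11) with $\Delta=0$ and $C_B$ large. For (c), apply (11) to every set of $P'=\lceil(1-\varepsilon/3)P\rceil$ patterns. There are at most $2^P$ such sets, and $P'-\alpha_cN\ge\varepsilon P'/4$, so the union bound tends to zero. This completes the proof of Theorem 1.

The algorithm of Theorem 2 reaches the number 2 by an independent route. It builds $\omega$ from small orthogonal increments, a strategy introduced for spin glasses [13] and used for random equations in [9]. The potentials of one pattern then follow a controlled Brownian motion,

$$dU=(I+A_t)\,dW_t,\qquad U_0=0\in\mathbb R^K,\qquad 0\le t\le1,\tag{13}$$

where $t$ is the squared norm of the weights built so far. The matrix $A_t$ may depend on the past, provided that its mean squared Frobenius norm stays below $1/\alpha$. Such control descriptions are due to Montanari and Zhou [14] and to Huang, Sellke and Sun [15].

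Our contribution is a control that works at every scale, down to a bounded number of spikes. One part of it halves the noise along the gradient of the expected count, at a cost of $\frac14$. The other part pulls the count toward its target by changing the variance of the bins near threshold, at a cost just above $\frac14$. Both fit in the budget when $\alpha<2$. The full proof is in the Supplementary Material below.

In conclusion, the freedom to choose its spike times lets the discrete Gaussian Tempotron set its spike counts exactly, within the range (2), on asymptotically two or more patterns per synapse. For suitable $m$, this makes the count an optimal output code for storage at leading order. We have not treated Poisson input spikes, continuous time, or reset. We also do not know whether an efficient algorithm can remove the last few spikes of error near $\alpha=2$, or gain the second term of (3).

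---

[1] T. M. Cover, IEEE Trans. Electron. Comput. **14**, 326 (1965).

[2] E. Gardner, Europhys. Lett. **4**, 481 (1987).

[3] R. Gütig and H. Sompolinsky, Nat. Neurosci. **9**, 420 (2006).

[4] R. Rubin, R. Monasson, and H. Sompolinsky, Phys. Rev. Lett. **105**, 218102 (2010).

[5] R. Gütig, Science **351**, aab4113 (2016).

[6] H. L. Nguyen and D. Chu, *Linear constraints learning for spiking neurons*, arXiv:2103.12564.

[7] C. Baldassi, A. Braunstein, and R. Zecchina, J. Stat. Mech. P12013 (2013).

[8] R.-M. Memmesheimer, R. Rubin, B. P. Ölveczky, and H. Sompolinsky, Neuron **82**, 925 (2014).

[9] A. Montanari and E. Subag, arXiv:2306.13326.

[10] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed. (Cambridge University Press, 1985).

[11] D. Achlioptas and Y. Peres, J. Amer. Math. Soc. **17**, 947 (2004).

[12] H. Raynaud, J. Appl. Probab. **7**, 35 (1970).

[13] E. Subag, Comm. Pure Appl. Math. **74**, 1021 (2021); A. Montanari, Proc. 60th IEEE FOCS (2019).

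[14] A. Montanari and K. Zhou, arXiv:2406.02970.

[15] B. Huang, M. Sellke, and N. Sun, arXiv:2608.29416.

---

## Supplementary Material

We prove Theorem 2. Angle brackets denote the average over the targets $y=y^1,\dots,y^P$. In (13), $W$ is a standard Brownian motion in $\mathbb R^K$, and $n=n_\theta(U|_{t=1})$ denotes the final count.

We first turn a control into an algorithm. The reduction follows the idea of [14,15]. We prove it here because our control couples the $K$ inputs of a pattern.

**Lemma 1.** *Fix $K$ and $m$. For each $y\in\{0,\dots,K\}$, let $A^y_t$ be a bounded matrix process, progressively measurable with respect to $W$ and zero near $t=1$. Suppose that $\langle\mathbb E\|A_t\|_F^2\rangle\le1/\alpha$ for all $t$. Then for every $\varepsilon'>0$ an $O(N^2)$ algorithm achieves the following with probability tending to one: the fraction of patterns with $|n^\mu-y^\mu|>\Delta$ is at most $\langle\Pr[|n-y|>\Delta]\rangle+\varepsilon'$.*

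*Proof.* Divide $[0,1]$ into $M$ equal intervals, with $M$ a power of two. Let $\zeta_1,\dots,\zeta_M$ be the increments of $W$, scaled to be standard Gaussian. Average $A^y_t$ over the $i$th interval, and let $A_i^y$ be the conditional expectation of this average given $\zeta_1,\dots,\zeta_{i-1}$ rounded to a finite grid. By Jensen's inequality, $\langle\mathbb E\|A_i\|_F^2\rangle\le1/\alpha$.

This operation is an orthogonal projection onto a space of step processes. Such processes become dense among square integrable progressively measurable processes as $M$ and the grid are refined. Hence

$$\tilde U=M^{-1/2}\sum_{i=1}^M(I+A_i^y)\zeta_i$$

can be made arbitrarily close in $L^2$ to the endpoint of (13), for all $y$. For large $M$ we have $A_M^y=0$. Both random vectors have densities, so we may arrange that $\Pr[n_\theta(\tilde U)\ne n]\le\varepsilon'/2$. The $A_i^y$ are finite tables that do not depend on $N$.

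Let $X$ be the $PK\times N$ input matrix, and put $c_i^2=N^{-1}\sum_\mu\mathbb E\|A_i^{y^\mu}\|_F^2\le1$. Start from a fixed unit vector $v_1$. At step $i$ we have orthonormal vectors $v_1,\dots,v_i\in\mathbb R^N$ and $e_1,\dots,e_{i-1}\in\mathbb R^{PK}$. Let $\Pi$ project onto the span of the $e$'s, and $\Pi'$ onto the orthogonal complement of the $v$'s. With fresh standard Gaussian vectors $g_i,g_i'$, define

$$\begin{aligned}
\zeta_i&=(I-\Pi)Xv_i+\Pi g_i, &\qquad \chi_i^\mu&=A_i^{y^\mu}(\zeta_1^\mu,\dots,\zeta^\mu_{i-1})\,\zeta_i^\mu,\\
e_i&\propto(I-\Pi)\chi_i, & v_{i+1}&\propto\Pi'\Big(c_iX^{\mathsf T}e_i+\sqrt{1-c_i^2}\,g_i'\Big).
\end{aligned}$$

The superscript $\mu$ selects the block of pattern $\mu$, and $e_i,v_{i+1}$ are normalized. If $(I-\Pi)\chi_i=0$, take any unit vector $e_i$ orthogonal to its predecessors. The output is the unit vector $\omega=M^{-1/2}\sum_{i\le M}v_i$. The cost is $O(N^2)$.

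Reveal $Xv_1,X^{\mathsf T}e_1,Xv_2,\dots$ in this order. Each query is determined by earlier answers and auxiliary randomness. Conditionally on these, the block of $X$ orthogonal on both sides to the earlier queries remains standard Gaussian. The $\zeta_i$ are therefore independent standard Gaussian vectors in $\mathbb R^{PK}$. Likewise, given the past, $\Pi'X^{\mathsf T}e_i$ is standard Gaussian in the range of $\Pi'$, and $v_{i+1}$ is uniform on the unit sphere of that range.

It follows that, in probability,

$$e_i\cdot Xv_{i+1}=c_i\sqrt N+O(1),\qquad e_{i'}\cdot Xv_{i+1}=O(1)\quad(i'<i).$$

The second estimate holds because $X^{\mathsf T}e_{i'}$ was revealed earlier and has norm $O(\sqrt N)$. Next, $|\chi_i|^2=c_i^2N+o(N)$ by the law of large numbers. Also $|\Pi\chi_i|=O(1)$, since $\chi_i$ is conditionally a centered Gaussian vector with bounded covariance. Thus $Xv_{i+1}=\zeta_{i+1}+\chi_i+o(\sqrt N)$ in Euclidean norm. Using $\chi_M=0$, we get

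$$X\omega=M^{-1/2}\sum_{i\le M}(\zeta_i+\chi_i)+o(\sqrt N).$$

The blocks of the main term are independent and have the laws of $\tilde U$. These finitely many laws have densities, so the error term changes the firing of only $o(N)$ bins. The law of large numbers finishes the proof. ∎

We now construct the control. From here on the constants $c,C$ are absolute. Write

$$s=1-t,\qquad u=\theta\sqrt{s/2},\qquad k=mu,\qquad z_\ell=\frac{U_\ell-\theta}{\sqrt s}.$$

For bounded $u$, the quantity $k$ is the order of the number of bins whose firing is still undecided. If the control were switched off at time $t$, the expected final error would be

$$R=\sum_\ell H(-z_\ell)-y.$$

Its first and second derivatives in $U_\ell$ are $J_\ell=\varphi(z_\ell)/\sqrt s$ and $D_\ell=-z_\ell\varphi(z_\ell)/s$. In terms of $S_b=\sum_\ell e^{-bz_\ell^2}$,

$$|J|^2=\frac{S_1}{2\pi s},\qquad |D|^2=-\frac{\partial_bS_b|_{b=1}}{2\pi s^2}.$$

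Let $\bar S_b$, $j$ and $d$ be the means of $S_b$, $|J|^2$ and $|D|^2$ for the uncontrolled motion $U=W$. Gaussian integration gives

$$\bar S_b=K\sqrt{\frac a{a+t}}\;e^{-\theta^2/(2(a+t))},\qquad a=\frac s{2b}.\tag{S1}$$

Put $G(u)=\sqrt{2\varphi(u)(u+1/u)}$, and recall that $K\varphi(\theta)\sim m\theta$. As $\theta\to\infty$, uniformly for bounded $u$ and $b\in[\frac14,2]$, eq. (S1) yields

$$\bar S_b\asymp k,\qquad j\sim2m\varphi(u)\frac u{2s},\qquad\sqrt d\sim\sqrt m\,G(u)\frac u{2s}.\tag{S2}$$

In particular $j\asymp k/s$ and $d\asymp k/s^2$. Note that $u/(2s)=-du/dt$.

We will keep the root mean square of $R$ below $\sigma=\sqrt m\,r(u)$, where

$$r(u)=\frac12\int_0^uG-\frac12\sqrt{V(u)},\qquad V(u)=1-2H(u).$$

Since $V\ge2u\varphi(u)$, we have $G\ge2\varphi/\sqrt V=2(\sqrt V)'$, and hence $r\ge\frac12\sqrt V$. It follows that

$$Gr\ge\varphi,\qquad (r^2)'=Gr-\frac{r\varphi}{\sqrt V}\le Gr-\frac\varphi2.\tag{S3}$$

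For bounded $u$ we also have $\sigma^2\asymp k$.

To accommodate targets of mean square spread $m$ we need $r(\infty)>1$, that is, $\int_0^\infty G>3$. The substitution $T=u^2$ gives

$$\int_0^\infty G=(2\pi)^{-1/4}\,\Gamma(\tfrac14)\;\mathbb E\sqrt{1+T},$$

where $T$ is gamma distributed with shape $\frac14$ and scale 4. Its first four moments are $1,5,45,585$. The law with masses $\frac{32}{45},\frac5{18},\frac1{90}$ at $0,3,15$ has the same four moments.

Consider the quartic that equals $\sqrt{1+T}$ at 0 and is tangent to it at 3 and 15. It lies below $\sqrt{1+T}$ for $T\ge0$, because the fifth derivative of $\sqrt{1+T}$ is positive. Its mean under either law is $\frac{59}{45}$. Since $(2\pi)^{-1/4}\Gamma(\frac14)>2.289$, the integral exceeds $2.289\cdot\frac{59}{45}>3$. We can therefore fix an absolute constant $u_0$ with

$$r(u_0)^2\ge1+e^{-u_0^2/2}.\tag{S4}$$

Because $\alpha<2$, we can choose $\beta\in(\frac12,1)$ with $\frac14+\beta^2<1/\alpha$. Let $k_1$ be a large constant, depending only on $\alpha$ and $\varepsilon$. We take $m$ and $\theta$ large in terms of these choices. Let $t_0<t_1$ be the times at which $u=u_0$ and $k=k_1$. Let $\tau$ be the first time in $[t_0,t_1]$ at which $R^2\ge k^{21/20}$, with $\tau=\infty$ if there is none. For $t_0\le t<\min(\tau,t_1)$ set

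$$A=-\frac12Q-\Lambda,\qquad Q=\frac{JJ^{\mathsf T}}{\max(j,|J|^2)},\qquad\Lambda=\beta\,\frac R\sigma\,\frac{\operatorname{diag}(D)}{\sqrt d}.\tag{S5}$$

At all other times set $A=0$. The coefficients in (S5) are bounded and Lipschitz in $U$, so (13) has a strong solution.

While the control is on, the entries of $Q$ and $Q^2$ are $O(1/k)$, and $\|\Lambda\|\le Ck^{-19/40}$. Therefore, entry by entry,

$$(I+A)^2=I-2\Lambda+O(k^{-19/20}).\tag{S6}$$

The next lemma shows that the control barely changes the population of bins near threshold.

**Lemma 2.** *For $t\in[t_0,t_1]$, $b\in[\frac14,2]$ and every $y$,*

$$\mathbb ES_b\le Ck,\qquad \mathbb E\Big|\frac{|J|^2}j-1\Big|\le Ck^{-1/5},\qquad\mathbb E\Big|\frac{|D|^2}d-1\Big|\le Ck^{-1/10}.$$

*Proof.* Let $Y$ consist of $p=1$ or $2$ distinct coordinates $U_\ell-\theta$. Put $\eta=k^{-2/5}$ on $[t_0,t_1]$ and $\eta=0$ before $t_0$. By (S6), for large $k_1$, the martingale $Y$ has a covariance rate $\Sigma$ whose eigenvalues lie in $[1-\eta,1+\eta]$, and $\eta\le\frac12$. Fix $t$, and for $t'\le t$ define

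$$a_\pm(t')=\frac s{2b}+\int_{t'}^t(1\pm\eta),\qquad F_\pm(t')=\exp\Big(-\frac{|Y_{t'}|^2}{2a_\pm(t')}-\frac p2\int_{t'}^t\frac{1\mp\eta}{a_\pm}\Big).$$

By Itô's formula, the drift of $F_\pm$ is $F_\pm$ times

$$\frac{p(1\mp\eta)-\operatorname{tr}\Sigma}{2a_\pm}+\frac{Y^{\mathsf T}\Sigma Y-(1\pm\eta)|Y|^2}{2a_\pm^2}.$$

Thus $F_+$ is a supermartingale and $F_-$ is a submartingale, which gives

$$F_-(0)\le\mathbb Ee^{-b|Y_t|^2/s}\le F_+(0).$$

With $k=k(t)$, we have

$$a_\pm(t')\ge\frac{1-t'}4,\qquad\int_0^t\frac{\eta\,dt'}{1-t'}\le5k^{-2/5},\qquad\int_0^t\eta\,dt'\le\frac{Ck^{-2/5}}{\theta^2}.$$

The last bound uses $1-t_0=2u_0^2/\theta^2$. Since $\int_0^t(1\pm\eta)/a_\pm=\ln[a_\pm(0)/a_\pm(t)]$ and $|Y_0|^2=p\theta^2$, comparison with (S1) yields

$$F_\pm(0)=\big(1+O(k^{-2/5})\big)(\bar S_b/K)^p.$$

Summing over bins and pairs of bins gives $\mathbb E(S_b-\bar S_b)^2\le Ck^{8/5}$. This proves the first two claims.

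Finally, $S_b$ is convex in $b$, so its derivative at $b=1$ lies between the two difference quotients of step $k^{-1/10}$. Each quotient is within $Ck^{9/10}$, in $L^1$, of the corresponding quotient of $\bar S_b$. The latter is within $Ck^{9/10}$ of $\partial_b\bar S_b|_{b=1}$, because $\partial_b^2\bar S_b\le C\bar S_{1/2}\le Ck$ for $b\ge\frac34$. This proves the third claim. ∎

We can now bound the error. The function $H(-z_\ell)$ solves the backward heat equation, so

$$dR=J^{\mathsf T}(I+A)\,dW+\frac12\sum_\ell D_\ell\,[(I+A)^2-I]_{\ell\ell}\,dt.$$

We have $\sum_\ell|D_\ell|\le CS_{1/4}/s$. By (S6), the drift of $R^2$ while the control is on equals

$$|(I+A)J|^2-2\beta\frac{\sqrt d}\sigma\,R^2\,\frac{|D|^2}d+O\Big(|R|\,k^{-19/20}\,\frac{S_{1/4}}s\Big).\tag{S7}$$

With $x=|J|^2/j$, the first term is at most

$$jx\big(1-\tfrac12\min(x,1)\big)^2+3\|\Lambda\|\,jx\le j\big(\tfrac14+|x-1|+3\|\Lambda\|x\big).$$

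Before $\tau$ we have $R^2\le k^{21/20}$, and $\sqrt d/\sigma\le C/s$. By Lemma 2, replacing $|D|^2/d$ by 1 in the second term changes its mean by at most $Ck^{-1/20}j$. The mean of the third term is at most $Ck^{-17/40}j$.

Let $\mathcal E(t)=\langle\mathbb E[R^2\mathbf 1_{t<\tau}]\rangle$, and let $\mathcal D(t)$ be the same average of (S7) on $\{t<\tau\}$. We have shown that

$$\mathcal D\le\Big(\frac14+Ck^{-1/20}\Big)j-2\beta\frac{\sqrt d}\sigma\,\mathcal E.\tag{S8}$$

Discarding stopped paths can only decrease $\mathcal E$, so the increment of $\mathcal E$ over any interval is at most the integral of $\mathcal D$.

On the other hand, (S3) gives

$$\frac{d\sigma^2}{dt}\ge m\Big(\frac\varphi2-Gr\Big)\frac u{2s}.$$

We have $2\beta>1$ and $Gr\ge\varphi$. By (S2), once $k_1$ and $\theta$ are large, this lower bound exceeds the right side of (S8) evaluated at $\mathcal E=\sigma^2$.

At time $t_0$ the motion is still uncontrolled. The sum $\sum_\ell H(-z_\ell)$ then has mean $m$ and variance at most $K\,\mathbb E[H(-z_1)^2]$. The last expectation is the probability that two standard Gaussians of correlation $t_0$ both exceed $\theta$. By (9), the variance is at most $me^{-u_0^2/2}$. The hypothesis on the targets and (S4) give $\langle\mathbb ER^2\rangle\le\sigma^2$ at $t_0$. Gronwall's inequality now yields

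$$\mathcal E(t)\le\sigma(t)^2\le Ck\qquad(t_0\le t\le t_1).\tag{S9}$$

This bound implies that the control respects its budget. While the control is on, $\|Q\|_F=\operatorname{tr}Q\le1$, so

$$\|A\|_F^2\le\frac14+\|\Lambda\|+\beta^2\frac{R^2}{\sigma^2}\frac{|D|^2}d.$$

By (S9) and Lemma 2, for large $k_1$,

$$\langle\mathbb E\|A\|_F^2\rangle\le\frac14+\beta^2+Ck_1^{-1/20}\le\frac1\alpha.$$

It also implies that few paths are stopped. Apply Itô's formula to $R^2k^{-21/20}$ up to time $\min(\tau,t_1)$. This quantity is at least 1 at $\tau$. By (S8) and (S9),

$$\langle\Pr[\tau\le t_1]\rangle\le Ck_1^{-1/20}+\int_{t_0}^{t_1}k^{-21/20}\Big(\mathcal D+\frac{\mathcal E}s\Big)dt\le Ck_1^{-1/20}+C\int_{t_0}^{t_1}k^{-1/20}\frac{dt}s\le Ck_1^{-1/20}.$$

After $t_1$ the bins evolve independently. Given the state at $t_1$, the final error $n-y$ has mean $R$ and variance $\sum_\ell H(z_\ell)H(-z_\ell)\le S_{1/2}$. Markov's inequality, (S9) and Lemma 2 give

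$$\langle\Pr[|n-y|>\Delta]\rangle\le Ck_1^{-1/20}+\frac{Ck_1}{\Delta^2}.$$

Choose $k_1$, and then $\Delta$, so that the right side is at most $\varepsilon/2$. Enlarge $\Delta$ so that $m\ge\Delta$ and $K/m\ge\Delta$ imply the largeness conditions used above. All of these choices depend only on $\alpha$ and $\varepsilon$. Lemma 1 with $\varepsilon'=\varepsilon/2$ proves Theorem 2. ∎
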